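# Change Point Detection with Bounded Memory: Optimal Delay for Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

An online change point detector has to compress the past into a state of limited size, yet a weak change in a time series may show mainly in correlations between distant observations. We determine, up to logarithmic factors, the best delay that any detector with $S$ bits of state can achieve in two settings. The first is the model behind multivariate singular spectrum analysis: $N$ series are observed in unit Gaussian noise, and the change obeys an unknown linear recurrence of order $k$ and has power $p\le 1$ per entry. With no condition on the roots of the recurrence, the optimal delay is
$$\min\Big\{\frac1{Np^2},\ \frac{k}{Sp^2}+\frac{k}{p\sqrt N}\Big\}.$$
Over a wide range, delay times memory is therefore $k/p^2$, however many series are observed. In the second setting the change is any stationary Gaussian signal with known, bounded spectral density. There the optimal delay is determined by the top $S$ singular values of its block Hankel matrices. The main tool is an inequality that bounds the information retained by an arbitrary streaming algorithm by one quadratic expression, simultaneously for all weak Gaussian alternatives.

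## 1 Introduction

Online change point detection (CPD) asks for an alarm soon after the dynamics of a system change, and for few alarms before. Alanqary, Alomar and Shah [1] studied this task for multivariate time series whose lagged vectors lie in a low-dimensional subspace. Their detector combines multivariate singular spectrum analysis (mSSA) with a CUSUM statistic. At threshold $h$ it has delay $O(h)$ and time to false alarm $\exp(\Omega(h))$. Their experiments indicate that the trade-off improves with the number of series.

That detector keeps $L$ lags of $N$ series, so it stores at least $NL$ numbers. This is a third resource in the trade-off. For independent data with known laws it hardly matters, because CUSUM needs one number. For time series it can change the order of the delay. A sinusoid of power $p$ and unknown frequency is found in about $1/p$ steps by a full periodogram, and in about $1/p^2$ steps by an energy detector.

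It is not evident that the periodogram's memory is necessary. A detector might hash the data, run a nonlinear tracker, or move its memory toward promising frequencies. It might also use the many series to locate the dynamics that they share. We show that none of this can beat a randomly sampled bank of linear filters by more than logarithmic factors.

**Summary of contributions.**

1. We prove an information inequality for arbitrary bounded-memory algorithms on Gaussian data (Theorem 4.1). All quantities that depend on the algorithm are computed under pure noise, so unknown parameters can be averaged out.
2. We determine the minimax delay for changes of order $k$, jointly in $N,k,p$ and $S$ (Theorems 4.2 and 4.3, and Table 1). The algorithm uses $O(N+S)$ arithmetic operations per step and needs neither frequency separation nor balanced spectra.
3. We determine the trade-off among delay, false alarms and memory for each individual stationary Gaussian change with bounded spectral density (Theorem 4.4).

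**Related work.** Appendix A discusses earlier results and the ideas borrowed from them.

Table 1: Optimal delay, up to logarithmic factors, for weak changes ($p\le 1/(k\sqrt N)$).

| Memory | $S\le Nk$ | $Nk\le S\le \sqrt N/p$ | $S\ge\sqrt N/p$ |
|---|---|---|---|
| Delay | $1/(Np^2)$ | $k/(Sp^2)$ | $k/(p\sqrt N)$ |

## 2 Problem Setup

At times $t=1,2,\dots$ we observe
$$X(t)=f_0(t)+\mathbb 1\{t\ge\tau\}\,g(t)+e(t)\in\mathbb R^N,$$
where the $e(t)$ are independent standard Gaussian vectors and $\tau$ is unknown. In the notation of [1], $g=f_1-f_0$. We give $f_0$ to the detector and so set $f_0=0$. All lower bounds remain valid when $f_0$ has to be learned.

Throughout, $c,C$ and the constants in $\lesssim$ are positive and absolute. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 2.1 Time Series Models

**Definition 2.1** (Order). *The change $g$ has order at most $k$ if there are reals $c_1,\dots,c_k$ with $g(t+k)=\sum_{i=1}^k c_i\,g(t+k-i)$ for all $t\ge\tau$.*

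This covers sums of products of harmonics, polynomials and exponentials, mixed across the series by arbitrary loadings. These are the signals that motivate the spatio-temporal model of [1, 2]. Mixing $R$ fundamental series of order $G$ gives order at most $RG$.

**Definition 2.2** (Hankel energy). *Let $Z$ be a nonzero centered stationary Gaussian process in $\mathbb R^N$, independent of the noise, with $\Gamma(s)=\mathbb E\,Z(t+s)Z(t)^T$. We write $V_L(S)$ for the sum of the $S$ largest squared singular values of the block Hankel matrix $H_L=[\Gamma(i+j-1)]_{i,j\le L}$.*

### 2.2 Detectors with Bounded Memory

**Definition 2.3** ($S$-bit detector). *An $S$-bit detector has a state $M_t$ in a set of size at most $2^S$. The state $M_t$ is drawn from an arbitrary Markov kernel depending on $(t,M_{t-1},X(t))$. The alarm time $\hat\tau$ is the first visit to a designated absorbing state.*

The clock, read-only constants, fresh randomness, and all computation on the current observation are free.

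**Definition 2.4** (Reliability and delay). *Fix an integer $\gamma\ge8$. A detector is reliable if $P(\hat\tau\le\gamma)\le 1/10$ when $\tau=\infty$. It detects a change within $n$ steps if $P(\tau\le\hat\tau<\tau+n)\ge3/4$ for every $\tau\le\gamma$.*

A reliable detector has average run length at least $0.9\gamma$.

**Definition 2.5** (Minimax problem). *Let $k\ge2$, let $0<p\le1$, and let $D\ge2$ be a power of two with $4D\le\gamma$. A detector solves problem $(k,p,D)$ if it is reliable and detects, within $4D$ steps, every change of order at most $k$ with*
$$\sum_{t=\tau}^{\tau+D-1}|g(t)|^2\ge pND. \tag{1}$$

## 3 Algorithm

The algorithm monitors the spectrum at all dyadic resolutions, but follows only a few random bands at each. A change is then either strong in one coarse band, or spread over so many fine bands that one of them is sampled.

### 3.1 Algorithm Description

The parameters are $D$, a width $L$ and a threshold $h$.

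**Step I: Windows.** For each $n\in\{8,16,\dots,4D\}$, open a window of length $n$ at times $1,\,1+n/2,\,1+n,\dots$.

**Step II: Frequency Sampling.** For each window and each scale $\ell\in\{1,2,4,\dots,n/8\}$, divide the circle into the $\ell$ arcs $[2\pi b/\ell,\,2\pi(b+1)/\ell)$. Draw $4L$ of them independently and uniformly.

**Step III: Detection Scores.** Let $\beta=1-1/\ell$. For a sampled arc with left endpoint $\theta_0$, start from $Q=0$ and $y=0\in\mathbb C^N$. At each time $t$ in the window, update in this order:
$$Q\leftarrow Q+\frac{|X(t)|^2-N+2\langle X(t),\operatorname{Re}y\rangle}{2\ell},\qquad y\leftarrow\beta e^{i\theta_0}\,(y+X(t)).$$

**Step IV: Test.** Let $b_\ell=2\sqrt{Nnh/\ell}+2h$. Raise the alarm at the end of a window if one of its scores has $Q\ge2b_\ell$. Also raise it whenever $|X(t)|^2>2N+3h$, which keeps the registers bounded.

### 3.2 Choice of Parameters

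Set $h=5\log\gamma$ and $\Lambda=\log(2ND\log\gamma)$. Take
$$L=\min\{D,\ \lfloor S/(C_1N\Lambda^3)\rfloor\}$$
for a large constant $C_1$. If $L=0$, keep only one score of scale $\ell=1$ per window, which needs no vector $y$. Neither $k$ nor $p$ is an input.

## 4 Theoretical Analysis

**An information inequality.** Let $n$ be a power of two. For a positive semidefinite $Nn\times Nn$ matrix $K$, let $P_K$ be the law of $M_n$ when $(X(1),\dots,X(n))\sim\mathcal N(0,\mathrm{Id}+K)$. Below, $I$ ranges over the dyadic subintervals of $\{1,\dots,n\}$ and $I'$ is the sibling of $I$. The corresponding submatrices of $K$ are $K_{II}$ and $K_{II'}$, and $K_{tt}$ is the $N\times N$ block at time $t$.

**Theorem 4.1.** *Let $1\le 2^J\le n$ and $w=1/(J+2)$. For every $S$-bit detector there are matrices $A_I$ with*
$$0\preceq A_I\preceq4\,\mathrm{Id},\qquad \operatorname{tr}A_I\le2S,$$
*such that the following holds for every $K\succeq0$ satisfying $\|K_{II}\|\le w/2$ whenever $|I|=2^J$:*
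$$\mathrm{KL}(P_0\|P_K)\le\frac1{4w^2}\sum_t\|K_{tt}\|_F^2+\frac3{2w^2}\sum_{|I|<2^J}\operatorname{tr}(K_{II'}K_{I'I}A_I)+\frac1w\sum_{|I|=2^J}\operatorname{tr}(K_{II}A_I). \tag{2}$$
*The last sum is omitted if $2^J=n$.*

*Interpretation.* The matrices $A_I$ do not depend on $K$. For the purpose of this bound, the detector chooses about $S$ linear directions in each interval before it sees the signal. The direction of the divergence matters, since under $P_K$ a detector can occasionally find the signal and redirect its memory.

One consequence is that lags beyond $S/N$ are discounted for every weak spectral shape, once its center frequency is unknown.

**Corollary 4.1.** *Let $r$ be a scalar autocovariance with $\|[r(t-s)]_{t,s\le n}\|\le1/(2\log_2n+4)$. Let $K_\omega=[r(t-s)\cos\omega(t-s)]\otimes\mathrm{Id}_N$, with $\omega$ uniform on the circle. Every $S$-bit detector satisfies*
$$\mathbb E_\omega\,\mathrm{KL}(P_0\|P_{K_\omega})\lesssim n\log^2(2n)\Big(Nr(0)^2+\sum_{x=1}^{n-1}r(x)^2\min\{N,S/x\}\Big).$$

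**Main results.** Define
$$D^*(S)=\min\Big\{\frac1{Np^2},\ \frac k{Sp^2}+\frac k{p\sqrt N}\Big\}.$$

**Theorem 4.2** (Lower bound). *If an $S$-bit detector solves problem $(k,p,D)$, then*
$$D\log^4(2D)\ge c\,D^*(S).$$
*If the detector also stays reliable at noise variance $1+1000p$, and $p\le c/\log^2(2D)$, then $DS\log^3(2D)\ge c\,k/p^2$ for every $N$.*

**Theorem 4.3** (Upper bound). *If $S\ge C\Lambda^2$ and*
$$D\ge C\Lambda^5(\log\gamma)\,D^*(S),$$
*then the algorithm of Section 3 solves problem $(k,p,D)$ with $S$ bits and $O(N+S)$ arithmetic operations per step.*

*Interpretation.* Up to the factor $\Lambda^5$, the delay is linear in $h$ and the time to false alarm is exponential in $h$, as in [1]. The coefficient is now identified. In the middle regime of Table 1, additional series help only when they come with additional memory. In the first regime they help through total energy, and this gain disappears if the noise variance is uncertain by an amount of order $p$.

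For a stationary change $g=Z$, define
$$D_Z(S)=\min\Big\{1+\frac{\log\gamma}{\|\Gamma(0)\|_F^2},\ \ \min_{L\ge1}L\Big(1+\frac{\log\gamma}{V_L(S)}\Big)\Big\}.$$

**Theorem 4.4** (Stationary changes).

*(a) If a reliable $S$-bit detector detects $Z$ within $n\le\sqrt\gamma/2$ steps, then $n\log^2(2n)\ge c\,D_Z(S)$.*

*(b) Suppose that the covariance matrices of all finite stretches of $Z$ have norm at most $B$. Then a reliable detector detects $Z$ within $n\le C(1+B)^2D_Z(S)$ steps, using $O\big(S\log(2Nn(1+B)\log\gamma)\big)$ bits.*

*Interpretation.* At lag $L$, a memory of size $S$ yields evidence at rate $V_L(S)/L$. Choosing a lag and truncating a Hankel singular value decomposition are the two basic operations of SSA. Together with the lag-zero covariance, they are optimal among all detectors of comparable memory.

## 5 Limitations

The bounds match only up to logarithmic factors, and the gap between Theorems 4.2 and 4.3 includes one factor $\log\gamma$. The upper bounds take the pre-change signal as known, so the cost of learning it is not analyzed. Theorem 4.2 is minimax over all spatial ranks, and its hard instances use about $k$ fundamental series. We do not determine the effect of a much smaller rank. We treat one change in Gaussian noise and report no experiments.

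# A Related Work

**Singular Spectrum Analysis and Linear Recurrences.** SSA was applied to CPD in [3], and [1] gave finite-sample guarantees in the multivariate model of [2]. Juditsky and Nemirovski [5] and Ostrovskii [6] detect a single recurrent signal without frequency separation, with no restriction on memory. The function $\phi$ in Section B.4 is the Christoffel function used in [6]. Adding the powers of short coherent integrations is standard practice [7]. The contribution here is to prove such a scheme optimal for its memory, over all recurrences. The choice of a window with few false alarms in Section B.5 follows Lai [4].

**Inference with Limited Memory.** See [8] for a survey and [9–13] for lower bounds with independent samples. For one series and one sinusoid, a blockwise Fourier transform leads to the hide-and-seek problem of [9, 10], so that special case should be regarded as essentially known. The reduction charges for memory only between blocks and does not give the right dependence on $N$.

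The works [10, 12] also measure information under the null, but require bounded likelihood ratios. Theorem 4.1 needs only a bound on an operator norm, so a single block may reveal the change with near certainty. Hadar et al. [14] bound the information that two parties obtain about a correlation $\rho$ by $\rho^2$ times their communication. Multiscale accounting of memory appears in [15, 16]. Applying a separate Brenier map to each factor of a Gaussian integral goes back to Barthe [17]. To our knowledge, the layered construction of Section B.2 and inequality (2) are new.

# B Proofs of Results in Section 4

## B.1 Helper Lemmas

We write $\mathcal N$ for a standard Gaussian measure and $\mathcal N_\Sigma$ for the centered Gaussian measure with covariance $\Sigma$.

**Lemma B.1** (Quadratic forms). *Let $\xi\sim\mathcal N$ and let $W$ be symmetric. Each of $\pm(\xi^TW\xi-\operatorname{tr}W)$ exceeds $2\|W\|_F\sqrt h+2\|W\|h$ with probability at most $e^{-h}$. If $0\ne W\succeq0$, then $P(\xi^TW\xi\le\epsilon\operatorname{tr}W)\le\sqrt{e\epsilon}$.*

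The first claim is the Chernoff bound of [19], whose proof allows eigenvalues of either sign. The second follows from $\mathbb E e^{-s\xi^TW\xi}\le(2s\operatorname{tr}W)^{-1/2}$ at $s=1/(2\epsilon\operatorname{tr}W)$.

**Lemma B.2** (Matrix Chernoff [20]). *Let $Y$ be a sum of independent positive semidefinite $\ell\times\ell$ matrices of norm at most $\rho$, with $\|\mathbb EY\|=q$. Then $P(\|Y\|\ge x)\le\ell\,(eq/x)^{x/\rho}$ for $x\ge q$.*

**Lemma B.3** (Brenier and Talagrand [18]). *If $\mu$ has a bounded density with respect to $\mathcal N$, there is a gradient field $u$ such that, for $x\sim\mathcal N$, we have $x+u(x)\sim\mu$ and $\mathbb E|u(x)|^2\le2\,\mathrm{KL}(\mu\|\mathcal N)$.*

We call $u$ the displacement of $\mu$. It can be chosen measurably in $\mu$.

**Lemma B.4** (Coupling). *Let $\mu_1,\dots,\mu_m$ be as in Lemma B.3, with displacements $u_1,\dots,u_m$. Let $\Sigma\succ0$ have identity diagonal blocks of the corresponding sizes. Draw $x\sim\mathcal N_\Sigma$ and put $u=(u_i(x_i))_i$. The law $\bar\mu$ of $x+u$ has marginals $\mu_i$, and*
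$$\mathrm{KL}(\bar\mu\|\mathcal N_\Sigma)-\sum_i\mathrm{KL}(\mu_i\|\mathcal N)\le\tfrac12\,\mathbb E\,u^T(\Sigma^{-1}-\mathrm{Id})u.$$

*Proof.* The map $x\mapsto x+u$ sends $\mathcal N_\Sigma$ to $\bar\mu$ and $\mathcal N$ to $\otimes\mu_i$. By data processing,
$$\mathrm{KL}(\bar\mu\|\otimes\mu_i)\le\mathrm{KL}(\mathcal N_\Sigma\|\mathcal N)=-\tfrac12\log\det\Sigma.$$
The left side of the claim equals $\mathrm{KL}(\bar\mu\|\otimes\mu_i)+\int\log(d\mathcal N/d\mathcal N_\Sigma)\,d\bar\mu$. It is therefore at most $\frac12\mathbb E\,(x+u)^T(\Sigma^{-1}-\mathrm{Id})(x+u)$.

The vector $z=(\Sigma^{-1}-\mathrm{Id})x$ has $\operatorname{Cov}(z_i,x_i)=(\mathrm{Id}-\Sigma)_{ii}=0$. So $z_i$ is centered and independent of $x_i$, and $\mathbb E\,z^Tx=\mathbb E\,z^Tu=0$. ∎

**Lemma B.5** (Gradient fields decorrelate). *Let $x,x'$ be jointly Gaussian standard vectors of equal dimension with $\operatorname{Cov}(x,x')=F$. For square-integrable gradient fields $u=u(x)$ and $u'=u'(x')$,*
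$$\big|\mathbb E\,u^TFu'-(\mathbb Eu)^TF(\mathbb Eu')\big|\le\tfrac12\big(\mathbb E|F^Tu|^2+\mathbb E|Fu'|^2\big).$$

*Proof.* Rotate $x$ and $x'$ so that $F=\operatorname{diag}(\varrho_i)$ with $0\le\varrho_i\le1$. The two potentials are square-integrable by the Poincaré inequality. Let $a_\alpha,a'_\alpha$ be their coefficients in the orthonormal Hermite basis $(h_\alpha)$. Since $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$ and $\mathbb E\,h_\alpha(x)h_{\alpha'}(x')=\mathbb 1\{\alpha=\alpha'\}\varrho^\alpha$,
$$\mathbb E\,u^TFu'=\sum_\alpha|\alpha|\varrho^\alpha a_\alpha a'_\alpha,\qquad \mathbb E|F^Tu|^2=\sum_\alpha a_\alpha^2\sum_i\alpha_i\varrho_i^2,$$
where $|\alpha|=\sum_i\alpha_i$. The terms with $|\alpha|=1$ give $(\mathbb Eu)^TF(\mathbb Eu')$. For $|\alpha|\ge2$, the AM–GM inequality gives
$$\varrho^\alpha\le\Big(\sum_i\alpha_i\varrho_i^2/|\alpha|\Big)^{|\alpha|/2}\le\sum_i\alpha_i\varrho_i^2/|\alpha|.$$
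Conclude with $|a_\alpha a'_\alpha|\le(a_\alpha^2+a_\alpha'^2)/2$. ∎

**Lemma B.6.** *If a scalar $Y$ is independent of $\xi\sim\mathcal N$, then $\mathrm{KL}(Y+\xi\,\|\,\xi)\le\frac12(\mathbb EY)^2+\frac14\mathbb EY^4$.*

*Proof.* Let $v(s)=\mathbb E\operatorname{Var}(Y\mid\sqrt sY+\xi)$. By [21], $I(Y;Y+\xi)=\frac12\int_0^1v$ and $-v'(s)=\mathbb E[\operatorname{Var}(Y\mid\sqrt sY+\xi)^2]$. The latter is at most $\mathbb EY^4$, so $v(s)\ge\operatorname{Var}Y-s\,\mathbb EY^4$. The divergence equals $\frac12\mathbb EY^2-I(Y;Y+\xi)$. ∎

## B.2 Proof of Theorem 4.1 and Corollary 4.1

**Step I. Split the noise into layers.** Write $K=E_*+E_0+\dots+E_J$, where:

- $E_*$ keeps the blocks $K_{tt}$;
- for $j<J$, $E_j$ keeps the blocks $K_{II'}$ with $|I|=2^j$;
- $E_J$ keeps all entries linking different intervals of length $2^J$.

Let $X=\sqrt w\,(U_*+U_0+\dots+U_J)$ with independent centered Gaussian layers. Under hypothesis 0, each layer has covariance $\mathrm{Id}$. Under hypothesis 1, layer $j$ has covariance $\Sigma_j=\mathrm{Id}+E_j/w$. Then $X$ has covariance $\mathrm{Id}$ or $\mathrm{Id}+K$, respectively.

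These covariances are positive definite. Indeed, $E_*\succeq0$, and $\|E_j/w\|\le1/2$ for $0\le j<J$. If $K^\circ$ is the block diagonal matrix formed by the $K_{II}$ with $|I|=2^J$, then
$$\Sigma_J\succeq\mathrm{Id}-K^\circ/w\succeq\tfrac12\mathrm{Id}. \tag{3}$$

**Step II. Conditional divergences.** For $0\le j\le J$, let $\Pi_j=(M_0,M_{2^j},M_{2\cdot2^j},\dots,M_n)$ and $U_{\ge j}=(U_j,\dots,U_J)$. Under either hypothesis $b$, the layers $U_*,U_0,\dots,U_{j-1}$ are independent across intervals of length $2^j$. Hence the conditional law of $\Pi_j$ given $U_{\ge j}$ factors:
$$p_b(\pi\mid U_{\ge j})=\prod_{|I|=2^j}T_I^b(\pi,U_{\ge j}). \tag{4}$$
Here $T^b_I\le1$ is the probability of the transition that $\pi$ prescribes across $I$. It depends on the layers only through their restrictions to $I$. Define
$$\Delta_j=\mathbb E_0\log\frac{p_0(\Pi_j\mid U_{\ge j})}{p_1(\Pi_j\mid U_{\ge j})},\qquad \Delta_{J+1}=\mathrm{KL}(P_0\|P_K).$$
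Data processing and the bound $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$ give
$$\Delta_0\le\mathrm{KL}(\mathcal N\|\mathcal N_{\Sigma_*})\le\frac1{4w^2}\sum_t\|K_{tt}\|_F^2. \tag{5}$$

**Step III. The matrices $A_I$.** Fix $j$, and condition on $\Pi_j=\pi$ and $U_{\ge j+1}=v$. (For $j=J$, $v$ is empty.) By (4), the posterior of $U_j$ under hypothesis 0 is a product $\otimes\mu_I$, where
$$\frac{d\mu_I}{d\mathcal N}=\frac{T^0_I}{z_I},\qquad z_I=\int T_I^0\,d\mathcal N.$$
Let $u_I$ be the displacement of $\mu_I$. Set $A_I=\mathbb E\,u_I(x_I)u_I(x_I)^T$, averaging over $x_I\sim\mathcal N$ and over $(\pi,v)$ under hypothesis 0. This definition does not involve $K$.

We have $\mathrm{KL}(\mu_I\|\mathcal N)\le\log(1/z_I)$. Also $z_I$ is the conditional probability of the state at the end of $I$, given $v$ and the state at its start. So $\mathbb E_0\log(1/z_I)\le S\log2$, and Lemma B.3 gives $\operatorname{tr}A_I\le2S$. After averaging over $(\pi,v)$, both $x_I$ and $x_I+u_I$ are standard Gaussian. Hence $A_I\preceq4\,\mathrm{Id}$.

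**Step IV. Remove one layer.** Let $\bar\mu$ be the coupling of the $\mu_I$ from Lemma B.4, with $\Sigma=\Sigma_j$. Bayes' rule and Jensen's inequality give, respectively,
$$\log p_0(\pi\mid v)=\sum_I\int\log T^0_I\,d\mu_I-\sum_I\mathrm{KL}(\mu_I\|\mathcal N),$$
$$\log p_1(\pi\mid v)\ge\sum_I\int\log T^1_I\,d\mu_I-\mathrm{KL}(\bar\mu\|\mathcal N_{\Sigma_j}).$$
The second line uses that the logarithm of (4) is a sum of one-interval terms, so its integral depends only on the marginals of $\bar\mu$.

Subtract the lines and average under hypothesis 0. The integrals contribute exactly $\Delta_j$. The left side is the conditional divergence of $\Pi_j$ given $U_{\ge j+1}$, which is at least $\Delta_{j+1}$ by data processing. Lemma B.4 yields
$$\Delta_{j+1}\le\Delta_j+\tfrac12\,\mathbb E\,u^T(\Sigma_j^{-1}-\mathrm{Id})u. \tag{6}$$
By induction, all these quantities are finite.

**Step V. Bound the increments.** Let $j<J$ and $E=E_j/w$. Then
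$$\Sigma_j^{-1}-\mathrm{Id}=-E+E\Sigma_j^{-1}E\preceq-E+2E^2.$$
Fix $(\pi,v)$ and a pair of siblings, and put $F=K_{II'}/w$. Let $m_I=\mathbb Eu_I$, which is the mean of $\mu_I$. By Lemma B.5, the pair contributes to the last term of (6) at most
$$-m_I^TFm_{I'}+\tfrac32\big(\mathbb E|F^Tu_I|^2+\mathbb E|Fu_{I'}|^2\big).$$
Because the posterior is a product, $m_I^TFm_{I'}$ is the posterior mean of $U_{j,I}^TFU_{j,I'}$. Its average under hypothesis 0 is therefore zero. Hence
$$\Delta_{j+1}-\Delta_j\le\frac3{2w^2}\sum_{|I|=2^j}\operatorname{tr}(K_{II'}K_{I'I}A_I).$$

For $j=J$, (3) gives $\Sigma_J^{-1}-\mathrm{Id}\preceq2K^\circ/w$. So the increment is at most $w^{-1}\sum_{|I|=2^J}\operatorname{tr}(K_{II}A_I)$. If $2^J=n$, then $\Sigma_J=\mathrm{Id}$ and this term is not needed. Adding the increments to (5) proves (2). ∎

**Step VI. The corollary.** Take $2^J=n$. The norm condition holds because $K_\omega$ is an average of two unitary conjugates of $[r(t-s)]\otimes\mathrm{Id}$.

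For positive integers $x,y$ we have $\mathbb E\cos\omega x\cos\omega y=\frac12\mathbb 1\{x=y\}$. So $\mathbb E\,K_{II'}K_{I'I}$ is diagonal, with entry $\frac12\sum_{s\in I'}r(s-t)^2$ at time $t$. A lag $x<2|I|$ occurs for at most $x$ times $t\in I$. On these times $A_I$ has trace at most $\min\{4Nx,2S\}$. There are at most $4n/x$ dyadic intervals longer than $x/2$. Substituting in (2) gives the claim. ∎

## B.3 Proof of Theorem 4.2

**Step I. The prior.** Let $\tau=1$, $n=4D$, $\kappa=\lfloor k/2\rfloor$, $q=1000p$ and $a^2=q/\kappa$. Given frequencies $\omega_1,\dots,\omega_\kappa$, let
$$g(t)=a\sum_{i\le\kappa}(\alpha_i\cos\omega_it+\alpha_i'\sin\omega_it),$$
with independent standard Gaussian $\alpha_i,\alpha_i'\in\mathbb R^N$. This change has order at most $k$ and covariance
$$K=\Big[a^2\sum_i\cos\omega_i(t-s)\Big]\otimes\mathrm{Id}_N.$$
By Lemma B.1, (1) fails with probability at most $\sqrt{e/1000}<0.06$. So for every choice of frequencies, the alarm is raised by time $n$ with probability at least $0.7$. Without a change this probability is at most $0.1$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_K)\ge0.7$.

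**Step II. The memory term.** Let $\lambda=\log_2n+2$ and let $c_0$ be a small constant. We show that
$$n\lambda^4\gtrsim\min\{1/(Np^2),\ k/(Sp^2)\}. \tag{7}$$
This is immediate if $q>c_0/\lambda^2$. Otherwise, let $J\ge0$ be maximal subject to $2^J\le n$ and $2^Ja^2\le c_0/\lambda^2$. Note that $w\ge1/\lambda$.

Draw the frequencies independently and uniformly. All blocks $K_{II}$ with $|I|=2^J$ are equal. Apart from the factor $\mathrm{Id}_N$, this block is a sum of independent matrices of norm at most $2^Ja^2$, and the sum has mean $q\,\mathrm{Id}$. Lemma B.2 with $x=1/(2\lambda)$ shows that the norm condition of Theorem 4.1 fails with probability at most $ne^{-\lambda/(2c_0)}\le1/2$. The right side of (2) is always nonnegative, so its mean is at least $0.35$.

Orthogonality of cosines gives
$$K_{tt}=q\,\mathrm{Id},\qquad\mathbb E\,K_{II}=q\,\mathrm{Id},\qquad\mathbb E\,K_{II'}K_{I'I}=\frac{q^2|I|}{2\kappa}\,\mathrm{Id}.$$
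Hence each level of the middle sum in (2) has mean at most $nq^2S/\kappa$. If $2^J<n$, maximality gives $2^{-J}\lesssim\lambda^2q/\kappa$, so the last sum has mean at most $2qSn2^{-J}\lesssim\lambda^2nq^2S/\kappa$. Altogether,
$$1\lesssim nq^2\big(\lambda^2N+\lambda^3S/\kappa\big), \tag{8}$$
which implies (7).

For the second assertion of the theorem, give $U_*$ the covariance $(1+q/w)\mathrm{Id}$ under both hypotheses in Section B.2. Hypothesis 0 is then white noise of variance $1+q$, and it still does not depend on the frequencies. Now $\Delta_0=0$ and the other steps are unchanged. This removes the term $\lambda^2N$ from (8).

**Step III. The statistical term.** We use the classical second moment argument. Let $m=n/2-1\ge n/4$, and replace $\kappa$ by $\kappa'=\min\{\kappa,m\}$ in Step I. Let the frequencies form a uniform $\kappa'$-subset $\Omega$ of $\{2\pi b/n:1\le b\le m\}$.

In the real Fourier basis, each selected frequency raises the variance of $2N$ coordinates by $\eta=qn/(2\kappa')$. Suppose that $N\eta^2\le1/2$, and let $\Omega'$ be an independent copy of $\Omega$. The $\chi^2$ divergence of the mixture from pure noise satisfies
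$$1+\chi^2=\mathbb E(1-\eta^2)^{-N|\Omega\cap\Omega'|}\le\mathbb E(1+2N\eta^2)^{|\Omega\cap\Omega'|}\le e^{2N\eta^2\kappa'^2/m}\le e^{2Nq^2n}.$$
Here we used that $\Omega'$ contains a given $j$-set with probability at most $(\kappa'/m)^j$. The total variation distance is at least $0.6$, so $Nq^2n\gtrsim1$.

Now suppose that $N\eta^2>1/2$. If $\kappa'=m$, then $\eta\le2q$, and again $Nq^2n\gtrsim1$. If $\kappa'=\kappa$, then $n\gtrsim\kappa/(q\sqrt N)$. In all cases,
$$n\gtrsim\min\{1/(Np^2),\ k/(p\sqrt N)\}.$$
Together with (7), this proves the theorem. ∎

## B.4 Proof of Theorem 4.3

**Step I. Memory and false alarms.** Before the alarm, all registers are bounded by a polynomial in $NDh$. Since $\beta<1$, rounding errors in $y$ accumulate at most linearly. Thus $O(\Lambda)$ bits per register suffice to compute every score within $1$. There are $O(NL\Lambda^2)$ registers if $L\ge1$, and $O(\Lambda)$ if $L=0$. The bounds on memory and work follow.

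The exact final score is $Q=X^TWX-\operatorname{tr}W$, where $X$ is restricted to the window and
$$W=\frac1{2\ell}\big[\beta^{|t-s|}\cos\theta_0(t-s)\big]\otimes\mathrm{Id}_N.$$
This matrix satisfies $0\preceq W\preceq\mathrm{Id}$ and $\|W\|_F^2\le Nn/\ell$. By Lemma B.1, each test in Step IV of the algorithm fires on pure noise with probability at most $e^{-h}$. There are at most $\gamma^3$ tests up to time $\gamma$. The false alarm probability is thus at most $\gamma^{-2}\le1/64$.

**Step II. Heavy arcs are detected.** Fix a window. Let $\tilde g$ be the mean of $X$ on the window, extended by zero, and define
$$\nu(d\theta)=\Big|\sum_t\tilde g(t)e^{it\theta}\Big|^2\frac{d\theta}{2\pi}.$$
Call an arc of scale $\ell$ *heavy* if its $\nu$-mass is at least $1000\,b_\ell$.

On the arc starting at $\theta_0$, the Poisson kernel $(1-\beta^2)/|1-\beta e^{i(\theta-\theta_0)}|^2$ is at least $\ell/41$. The quantity $\mu=\tilde g^TW\tilde g$ equals $1/(2\ell)$ times the $\nu$-integral of this kernel. So a heavy arc has $\mu\ge12\,b_\ell$.

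The cross term $2\tilde g^TWe$ is Gaussian with variance at most $4\mu$. With probability at least $1-2e^{-h}$,
$$Q\ge\mu-2\sqrt{2h\mu}-b_\ell\ge\mu/2-3b_\ell\ge3b_\ell,$$
and the test fires.

Let $L\ge1$. If some scale has at least $\ell/L$ heavy arcs, one of them is sampled with probability at least $1-e^{-4}$. Since $1/64+e^{-4}+2e^{-h}<1/4$, it suffices to find such a scale in a window that ends before $\tau+4D$.

**Step III. Choice of the window.** Partition $[\tau,\tau+D)$ into $\{\tau\}$ and the pieces $[\tau+d,\tau+2d)$ for $d=1,2,4,\dots,D/2$. By (1), some piece has energy $\mathcal E\gtrsim pND/\Lambda$. For the piece $\{\tau\}$, put $d=1$.

Take the window of length $n=8d$ that starts in $(\tau-4d,\tau]$. It contains $[\tau,\tau+3d)$ and ends before $\tau+4D$. Suppose, for a contradiction, that each of its scales $\ell$ has fewer than $\ell/L$ heavy arcs. In particular the whole circle is not heavy, so
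$$\mathcal E\le1000\,b_1\lesssim\sqrt{NDh}+h. \tag{9}$$
The next two steps show that also
$$\mathcal E\lesssim\sqrt{kNDh/L}+k\sqrt{Nh}+kh. \tag{10}$$
For the piece $\{\tau\}$, (10) already follows from $\mathcal E\le1000\,b_1$ and $n=8$. So consider any other piece.

**Step IV. Heavy arcs carry little mass.** Let $\ell_*$ be the largest power of two not exceeding $\min\{kL,d\}$. Let $H$ be the union of the heavy arcs of scale at most $\ell_*$. A maximal heavy arc of scale $\ell$ has a parent that is not heavy, so its mass is below $1000\,b_{\ell/2}$. Since $\ell b_\ell$ grows geometrically along the scales,
$$\nu(H)\le\sum_{2\le\ell\le\ell_*}\frac\ell L\,1000\,b_{\ell/2}\lesssim\frac{\ell_*}L\,b_{\ell_*}\le k\,b_{\ell_*}.$$

**Step V. Low order concentrates the spectrum.** By the recurrence, all post-change lagged vectors of length $\ell_*$, from all series, lie in one subspace of dimension at most $k$. Let $P$ be its orthogonal projector, and put
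$$\phi(\theta)=\ell_*^{-1}\big|P\,(e^{is\theta})_{0\le s<\ell_*}\big|^2.$$
This trigonometric polynomial has degree below $\ell_*$, takes values in $[0,1]$, and has integral at most $2\pi k/\ell_*$.

By Parseval's identity, $\ell_*\int\phi\,d\nu$ is the sum of $|Px|^2$ over all lagged vectors $x$ of $\tilde g$. Those that meet $[\tau+d,\tau+2d)$ are supported in $[\tau,\tau+3d)$, so $P$ fixes them. Their squared norms sum to at least $\ell_*\mathcal E$. Hence $\mathcal E\le\int\phi\,d\nu$.

On each arc, $\sup\phi$ is at most the average of $\phi$ plus $\int|\phi'|$. Bernstein's inequality $\|\phi'\|_1\le\ell_*\|\phi\|_1$ then shows that the suprema over the arcs of scale $\ell_*$ sum to at most $k+2\pi k\le8k$. The arcs outside $H$ are not heavy. Therefore
$$\mathcal E\le\nu(H)+8000\,k\,b_{\ell_*}\lesssim k\,b_{\ell_*}.$$
Either $\ell_*=n/8$ or $\ell_*>kL/2$, and (10) follows in both cases.

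**Step VI. Conclusion.** Use $\mathcal E\gtrsim pND/\Lambda$ and $p\le1$. Then (9) and (10) give, respectively,
$$D\lesssim\frac{\Lambda^2h}{Np^2},\qquad D\lesssim\Lambda^2h\Big(\frac k{NLp^2}+\frac k{p\sqrt N}\Big).$$
If $L=D$, the first term in (10) is absorbed by the second, so $k/(NLp^2)$ can be dropped. If $1\le L<D$, then $NL\gtrsim S/\Lambda^3$. In both cases $D\lesssim\Lambda^5h\,D^*(S)$, which contradicts the hypothesis for large $C$.

If $L=0$, then $S\lesssim N\Lambda^3$ and $D^*(S)\gtrsim1/(\Lambda^3Np^2)$. The hypothesis then rules out (9). So the whole circle is heavy, and the one retained score detects the change. ∎

## B.5 Proof of Theorem 4.4

**Step I. Reduction to one window.** Round $n$ up to a power of two $2^J\le\sqrt\gamma$. The interval $[1,\gamma]$ contains at least $\sqrt\gamma/2$ disjoint windows of length $n$. In one of them, $[\tau,\tau+n)$, the first alarm falls with probability at most $1/(5\sqrt\gamma)$ when there is no change.

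Add a state that records an alarm before $\tau$. This costs one bit, which we absorb into $S$ because $V_L(S+1)\le2V_L(S)$. The state at time $\tau-1$ has the same law under both hypotheses and is independent of the later data.

Let $P_1$ and $P_0$ be the laws of the state at the end of the window, with and without a change at $\tau$. Then
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac34\log(5\sqrt\gamma)-\log2\ge\tfrac38\log\gamma. \tag{11}$$

**Step II. Evidence is bounded by prediction gain.** Let $K$ be the covariance of $Z$ on the window. Order the scalar coordinates $i$ by time and then by series. For a coordinate $i$ at time $t$, let $\mathcal F_i$ consist of $M_{t-1}$ and the earlier coordinates of $X(t)$. Under the change, put
$$\hat Z_i=\mathbb E[Z_i\mid\mathcal F_i],\qquad G=\sum_i\mathbb E\hat Z_i^2.$$
Apply data processing and the chain rule at each time, and then Lemma B.6 conditionally on $\mathcal F_i$. This gives
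$$\mathrm{KL}(P_1\|P_0)\le\sum_i\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X_i\mid\mathcal F_i)\,\|\,\mathcal N\big)\le\tfrac12G+\tfrac34\,n\|\Gamma(0)\|_F^2. \tag{12}$$

**Step III. Prediction gain is bounded by Hankel energy.** The Gaussian vector $Z-Ke$ is uncorrelated with $X=Z+e$, so it is independent of $\hat Z$. Also $e_{i'}$ is independent of $\hat Z_i$ for $i'\ge i$. Thus
$$G=\mathbb E\langle Z,\hat Z\rangle=\mathbb E\langle Ke,\hat Z\rangle=\sum_{i'<i}K_{ii'}\,\mathbb E\,e_{i'}\hat Z_i.$$
By Cauchy–Schwarz, the pairs at equal times contribute at most $\sqrt{Gn}\,\|\Gamma(0)\|_F$.

Each remaining pair belongs to exactly one pair of siblings $I<I'$. Let $M$ be the state at the end of $I$, and let $m_I=\mathbb E[e_I\mid Z,M]$. Given $(Z,M)$, the vectors $e_I$ and $\hat Z_{I'}$ are independent. So these siblings contribute $\mathbb E\,\hat Z_{I'}^TK_{I'I}m_I$.

Jensen's inequality gives $\mathbb E\,m_Im_I^T\preceq\mathrm{Id}$. The squared mean of a law is at most twice its divergence from $\mathcal N$, so $\mathbb E|m_I|^2\le2I(e_I;M\mid Z)\le2S$. The matrix $K_{I'I}$ is $H_{|I|}$ with its block columns reversed. Hence
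$$\mathbb E|K_{I'I}m_I|^2\le V_{|I|}(2S)\le2V_{|I|}(S).$$
Cauchy–Schwarz within each level now gives
$$\sqrt G\le\sqrt n\,\|\Gamma(0)\|_F+\sum_{j<J}\sqrt{n\,2^{-j}V_{2^j}(S)}.$$
Combining this with (11) and (12),
$$\log\gamma\lesssim n(J+1)^2\max\Big\{\|\Gamma(0)\|_F^2,\ \max_{L<n}V_L(S)/L\Big\}.$$
Since the maximizing $L$ is below $n$, part (a) follows.

**Step IV. The matching detector.** Suppose that a lag $L$ attains $D_Z(S)$, and put $V=V_L(S)$. Let $(\sigma_i,u_i,v_i)_{i\le S}$ be the leading singular triples of $\mathbb E\,Z_{\rm left}Z_{\rm right}^T$, for two adjacent blocks of length $L$. Let $h=5\log\gamma$. Divide time into epochs, each made of $m=\lceil C(1+B)^2h/V\rceil$ disjoint pairs of adjacent blocks. In each epoch compute
$$Q=\sum_{\text{pairs}}\ \sum_{i\le S}\sigma_i\langle u_i,X_{\rm left}\rangle\langle v_i,X_{\rm right}\rangle,$$
and raise the alarm if $Q\ge mV/2$. This takes $2S+1$ registers.

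The matrix of $Q$ has norm at most $B$ and squared Frobenius norm at most $mV$. The mean of $Q$ is $0$ before the change and $mV$ after it. The covariance of the data has norm at most $1+B$. By Lemma B.1, $Q$ deviates from its mean by more than $mV/4$ with probability at most $2e^{-h}$.

A union bound gives reliability. A complete post-change epoch ends within $4Lm\lesssim(1+B)^2D_Z(S)$ steps of the change. The overflow rule of Section 3 and the rounding of Section B.4 give the stated number of bits.

If the first term attains $D_Z(S)$, put $V=\|\Gamma(0)\|_F^2$ and use epochs of $m$ single times, with $Q=\sum_t\big(X(t)^T\Gamma(0)X(t)-\operatorname{tr}\Gamma(0)\big)$. The same bounds on the matrix and the same means hold, which proves part (b). ∎
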